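# Time Delay in the Swing Equation: Sharp Thresholds for the Hopf Type and Global Existence of Periodic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swing equation with damping $a>0$, delayed damping $\tilde a>a$ and load $0<w<1$ has two infinite sequences of Hopf points. Scholl, Gröll and Hagenmeyer derived a formula for the first Lyapunov coefficient and determined its sign for one parameter set. We prove that the first sequence is supercritical for all parameters. The second is subcritical whenever $a/\tilde a\le 0.4498\ldots$, and this algebraic constant cannot be increased. For $\tilde a$ close to $a$ it is supercritical, and on an explicit parameter curve all its members degenerate simultaneously. We also prove that periodic orbits exist on explicit delay intervals bounded by Hopf points, apart from a discrete set of delays. Outside this set, their number grows at least linearly with the delay.

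> Delayed frequency control makes the operating point of a generator lose and regain stability as the delay grows. In the swing equation, stability is always lost through a supercritical bifurcation. The way it is regained depends on the damping ratio. Oscillations also exist far from the bifurcation points, and ever more of them coexist at long delays.

## I. Introduction

A generator whose frequency control acts with a delay $\tau>0$ is modeled [1, 2], in dimensionless form, by
$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+\sin y(t)=w,\qquad 0<w<1. \tag{1}$$
This is a special case of
$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+h(y(t))=0. \tag{2}$$
Let $y_e$ be an equilibrium with $h'(y_e)>0$, and let $0<a<\tilde a$. By Cooke and Grossman [3], a pair of eigenvalues enters the right half-plane at each delay of a sequence $(\tau_{1n})$. A pair leaves it at each delay of a second sequence $(\tau_{2n})$.

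Scholl, Gröll and Hagenmeyer [1, Theorem III.1] gave a formula for the sign of the first Lyapunov coefficient $L$ at these points. They evaluated it numerically for
$$a=0.025,\qquad \tilde a=0.0625,\qquad w=0.125. \tag{3}$$
For these values all $\tau_{1n}$ are supercritical and all $\tau_{2n}$ are subcritical, so every branch of limit cycles starts towards larger delays. The authors expected the number of coexisting cycles to grow with the delay. Their analytic result is local and concerns the single parameter point (3).

Related work treats Hopf and resonant Hopf-Hopf bifurcations of harmonic oscillators with delayed forcing [4, 5], and the effect of consecutive Hopf bifurcations on stability in power systems [6]. Yanchuk and Perlikowski [7] showed that a branch of periodic solutions with nonconstant period reappears at larger delays. This gives linear growth of their number, at a rate that depends on the generally unknown range of periods along the branch. Infinitely many stable cycles are known for the undamped Duffing oscillator with delayed position feedback [8]. We know of no earlier result for (1) that settles the Hopf type beyond (3) or proves existence of periodic orbits on explicit delay intervals.

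The present paper extends the result of [1] in two directions.

- **All parameters.** Theorem III.1 gives the exact condition on $h$ under which all $\tau_{1n}$ are supercritical for all damping coefficients. The swing equation always satisfies it. The theorem also gives the sharp bound on $a/\tilde a$ up to which all $\tau_{2n}$ of (1) are subcritical. Proposition III.1 exhibits Bautin points and proves their nondegeneracy.
- **Global existence.** Theorem III.2 shows that (1) has a periodic orbit for $\tau_{1n}<\tau<\tau_{2n}$, $n\ge1$. The exceptions are a discrete set of delays and, if $\tilde a^2-a^2>4\sqrt{1-w^2}$, an explicit subinterval. An explicit linear lower bound on the number of orbits follows. Proposition III.2 shows that the intervals cannot be enlarged in general.

Section II collects linear results and a priori bounds. Section III contains the local and the global bifurcation analysis. The longer proofs are in the Appendix.

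### A. Notation and Preliminaries

Throughout, $h$ is real analytic, $h(y_e)=0$ and $c:=h'(y_e)>0$. Higher derivatives at $y_e$ are written $h_e'',h_e'''$. For (1) we have $y_e=\arcsin w$ and $c=\sqrt{1-w^2}$. Unless stated otherwise, $0<a<\tilde a$. We set
$$k=\frac a{\tilde a},\qquad s=\sqrt{1-k^2},\qquad \sigma=\tilde as,\qquad \vartheta=\arccos(-k)\in\left(\tfrac\pi2,\pi\right).$$

The global results use the following hypothesis, which (1) satisfies with $d=c$.

**(P)** The function $h$ is $2\pi$-periodic and has nonzero mean. Its only zeros modulo $2\pi$ are $y_e$ and a point $y_s$ with $h'(y_s)=-d<0$.

A *periodic orbit* is a nonconstant solution with $y(t+T)=y(t)$, up to time shifts and, under (P), shifts of $y$ by multiples of $2\pi$. Rotations are not counted. A period need not be minimal. A *limit cycle* is a periodic orbit that is isolated among those of nearby period. A Hopf point is *supercritical* if $L<0$ and *subcritical* if $L>0$.

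## II. Basic Analysis

### A. Imaginary Eigenvalues

The characteristic function at $y_e$ is
$$\chi(\lambda)=\lambda^2+a\lambda+\tilde a\lambda e^{-\lambda\tau}+c .$$
Part (i) of the following lemma is due to Cooke and Grossman [3].

**Lemma II.1 (Crossings).**
*(i) The roots of $\chi$ on the imaginary axis are $\pm i\omega_j$ at $\tau=\tau_{jn}$, for $j\in\{1,2\}$ and $n\ge0$, where*
$$\omega_{1,2}=\pm\frac\sigma2+\sqrt{c+\frac{\sigma^2}4},\qquad \tau_{1n}=\frac{2\pi n+\vartheta}{\omega_1},\qquad \tau_{2n}=\frac{2\pi(n+1)-\vartheta}{\omega_2}.$$
*They are simple. They cross transversally, to the right for $j=1$ and to the left for $j=2$.*

*(ii) Assume (P). If $\sigma^2>4d$, the imaginary eigenvalues of $y_s$ are $\pm i\omega_j$ at $\tau=\tau_{jn}$, for $j\in\{3,4\}$ and $n\geq 0$, where*
$$\omega_{3,4}=\frac\sigma2\pm\sqrt{\frac{\sigma^2}4-d},\qquad \tau_{jn}=\frac{2\pi n+\vartheta}{\omega_j}.$$
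*They are simple and cross transversally. If $\sigma^2\le4d$, there is no net crossing at $y_s$.*

*Proof.* Put $\theta=\omega\tau$ with $\omega>0$. Then $\chi(i\omega)=0$ is equivalent to
$$\cos\theta=-k,\qquad \omega^2-c=\tilde a\omega\sin\theta. \tag{4}$$
At such a root,
$$\beta:=\omega\chi'(i\omega)=-\theta(\omega^2-c)+i(\theta\omega a+\omega^2+c)\ne0. \tag{5}$$
Implicit differentiation gives $\lambda'(\tau)=\tilde a\omega^3(k+i\sin\theta)/\beta$, and hence
$$\operatorname{Re}\lambda'(\tau)=\tilde a\omega^3|\beta|^{-2}(\omega^2+c)\sin\theta. \tag{6}$$
This proves (i).

For (ii), replace $c$ by $-d$. Then (4) forces $\sin\theta=s$ and $\omega^2-\sigma\omega+d=0$. If $\sigma^2>4d$, then $\omega_4^2<d<\omega_3^2$, so (6) is nonzero. If $\sigma^2<4d$, there is no imaginary root. If $\sigma^2=4d$, a net crossing would persist under a small decrease of $\tilde a$ by Rouché's theorem, which is impossible. ∎

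We write
$$I_n=(\tau_{1n},\tau_{2n}),\qquad I_n^s=(\tau_{3n},\tau_{4n}),$$
with $I^s_n=\emptyset$ if $\sigma^2\le4d$. Under (P), a delay is called *regular* if both equilibria are hyperbolic. The remaining delays form a discrete set.

In the limiting case $\tilde a=a$, formulas (4)–(6) still hold at $y_e$, with $\omega_1=\omega_2=\sqrt c$ and $\tau_{1n}=\tau_{2n}=(2n+1)\pi/\sqrt c$.

### B. A Priori Properties of Periodic Orbits

**Lemma II.2 (Periods and Amplitudes).** *Let $0<a\le\tilde a$. Let $y$ be a nonconstant $T$-periodic solution of (2), and put $v=\dot y$.*

*(i) The ratio $\tau/T$ is not an integer, and*
$$\int_0^T\big(av(t)^2+\tilde av(t)v(t-\tau)\big)\,dt=0. \tag{7}$$

*(ii) Under (P), with $\ell=\max|h'|$,*
$$\frac{2\pi}T\le\Omega:=\frac{\tilde a}2+\sqrt{\ell+\frac{\tilde a^2}4}.$$

*(iii) Under (P), for fixed $a$ and $h$, the quantity $\max|v|$ is bounded as long as $\tilde a$, $\tau$ and $T$ are bounded.*

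*Proof.* (i) Multiplying (2) by $v$ and integrating gives (7). If $\tau/T$ were an integer, (7) would force $v=0$.

(ii) We have $\ddot v+a\dot v+\tilde a\dot v(\cdot-\tau)=-h'(y)v$, and $v$ has mean zero. By Parseval's identity, some frequency $\nu\ge2\pi/T$ satisfies $\nu|i\nu+a+\tilde ae^{-i\nu\tau}|\le\ell$. Thus $\nu(\nu-\tilde a)\le\ell$, that is, $\nu\le\Omega$.

(iii) Suppose that $V_l=\max|\dot y_l|\to\infty$ along a sequence of such solutions. We may assume that $\tilde a_l,\tau_l,T_l$ converge to $\tilde a,\tau,T$, where $T>0$ by (ii). The functions $u_l=\dot y_l/V_l$ satisfy
$$\dot u_l=-au_l-\tilde a_lu_l(\cdot-\tau_l)-h(y_l)/V_l ,$$
so they are bounded in $C^1$. A subsequence converges locally uniformly to a $T$-periodic solution $u\ne0$ of $\dot u=-au-\tilde au(\cdot-\tau)$. Every frequency of $u$ has modulus at most $\tilde a$. Hence $u$ is a trigonometric polynomial and has finitely many zeros in $[0,T]$.

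On a compact interval without zeros of $u$, and for an integer $m\ne0$, integration by parts gives
$$\int e^{imy_l}dt=\frac1{imV_l}\left(\left[\frac{e^{imy_l}}{u_l}\right]+\int\frac{e^{imy_l}\dot u_l}{u_l^2}\,dt\right)\to0 .$$
Thus the time average of $e^{imy_l}$ tends to zero. The Fourier series of $h$ converges absolutely, so the time average of $h(y_l)$ tends to the nonzero mean of $h$. But integrating (2) over a period shows that this average is zero. ∎

## III. Bifurcation Analysis

### A. Type of the Hopf Bifurcations

Put
$$D_m=\frac{\chi(im\omega)}c,\qquad q_m=\frac{h^{(m)}(y_e)}{m!\,c},\qquad N_1=3q_3-2q_2^2\Big(2+\frac1{D_2}\Big).$$
Consider a point $(\omega,\tau)=(\omega_j,\tau_{jn})$, $j\in\{1,2\}$, with $D_2\neq0$. By [1, Theorem III.1 and its proof], the first Lyapunov coefficient is a positive multiple of
$$L:=-\operatorname{Re}(N_1/\beta). \tag{8}$$
That computation also applies at $\tilde a=a$. We use (8) as well at the Hopf-Hopf points $\tau_{1m}=\tau_{2n}$, which [1] excludes.

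Call the point *nonresonant* if $D_m\ne0$ for all $m\ge2$. By Lemma II.1, every $\tau_{1n}$ is nonresonant. A point $\tau_{2n}$ is resonant only if it is a Hopf-Hopf point and $\omega_1/\omega_2$ is an integer.

The following lemma is the classical Lyapunov-Schmidt reduction [9, 10] applied to (2). Its proof is in the Appendix.

**Lemma III.1 (Local Branch).** *Let $0<a\le\tilde a$, and let $(\omega_j,\tau_{jn})$ be nonresonant. For nearby parameters, the periodic orbits close to $y_e$ with period $2\pi/\omega$ close to $2\pi/\omega_j$ correspond bijectively to the zeros, with small $R>0$, of a smooth complex function*
$$F(R,\omega,\tau,a,\tilde a)=D_1+N_1R+N_2R^2+O(R^3).$$
*If $a<\tilde a$ are fixed, these zeros form a smooth curve $(\omega(R),\tau(R))$, and*
$$\tau'(0)\operatorname{Re}\lambda'=-c\,\omega_jL. \tag{9}$$
*If moreover $N_1=0$ at the Hopf point, then*
$$\tfrac12\tau''(0)\operatorname{Re}\lambda'=c\,\omega_j\operatorname{Re}(N_2/\beta). \tag{10}$$

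If $h_e''=0$, then (5) and (8) give $\operatorname{sgn}L=(-1)^{j+1}\operatorname{sgn}h_e'''$. Otherwise the sign depends on $h_e''$ and $h_e'''$ only through
$$\mu:=2-\frac{c\,h_e'''}{(h_e'')^2}.$$
For the swing equation, $\mu=1+w^{-2}>2$.

Two constants turn out to be decisive. The first is
$$\mu_*=\frac13+\frac8{9\pi}=0.616\ldots$$
The second is $k_*=0.4498\ldots$, the unique zero in $(0,\frac12)$ of
$$P(k)=400k^4-440k^3-279k^2+436k-116 .$$

**Theorem III.1 (Sharp Thresholds for the Hopf Type).** *Consider (2) with $h_e''\neq0$. At $\tau_{jn}$, $j\in\{1,2\}$, put $s_1=s$, $s_2=-s$, $\theta=\omega_j\tau_{jn}$ and $\rho=2(1+k)\tilde a\omega_j/c$. Then $D_2\ne0$, except when $j=2$, $\tilde a=2a$ and $a^2=c/6$. Outside this case, $L$ has the sign of*
$$\begin{aligned}\Lambda={}&-s_j\big[9\mu-3+(12\mu-2)s_j\rho+\mu(5-4k)\rho^2\big]\\&+(1-2k)\Big[k\rho+\frac{4(1+k)+s_j\rho}\theta\Big].\end{aligned} \tag{11}$$
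*Furthermore:*

*(i) $L<0$ holds at all $\tau_{1n}$ for all $0<a<\tilde a$ if and only if $\mu\ge\mu_*$.*

*(ii) If $\mu\ge2$ and $a/\tilde a\le k_*$, then $L>0$ at all $\tau_{2n}$. For every $k\in(k_*,\frac12)$, there is a swing equation (1) with $a/\tilde a=k$ and $L<0$ at some $\tau_{2n}$.*

*(iii) For every $a>0$ there is $\delta>0$ such that $L<0$ at all $\tau_{1n}$ and all $\tau_{2n}$ whenever $a\le\tilde a<a+\delta$.*

*Proof.* See the Appendix. ∎

Since $\theta\Lambda$ is affine in $n$, the type changes at most once along each sequence. Since $\Lambda$ is quadratic in $\rho$, it changes at most twice when $a$ and $\tilde a$ are scaled by a common factor.

**Corollary III.1 (Hopf Type in the Swing Equation).** *Consider (1) with any $w\in(0,1)$ and $0<a<\tilde a$.*

*(i) Every $\tau_{1n}$ is supercritical, and its limit cycles emerge towards larger delays.*

*(ii) If $a/\tilde a\le k_*$, every $\tau_{2n}$ is subcritical. At the nonresonant ones, the limit cycles emerge towards larger delays.*

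*(iii) If $\tilde a$ is sufficiently close to $a$, every $\tau_{2n}$ is supercritical, and its limit cycles emerge towards smaller delays.*

*(iv) If $a^2\ne c/6$, then for each $n$ the coefficient $L$ at $\tau_{2n}$ vanishes for some $\tilde a\in(a,a/k_*)$.*

*Proof.* Combine Theorem III.1 with (6) and (9). In (iii), nonresonance follows from $1<\omega_1/\omega_2<2$. In (iv), $L$ is continuous in $\tilde a$ and changes sign. ∎

The parameters (3) have $a/\tilde a=0.4$, so (i) and (ii) contain Proposition III.1 and Corollary III.1 of [1].

**Remark III.1 (The Points $\tilde a=a$).** In [1, Section III A], the points with $\tilde a=a$ are listed as Bautin points with $L=0$. By Theorem III.1 (iii), $L$ is negative there. The quantity that vanishes is the crossing speed (6). For (1), zeros of $L$ occur only on the curves $\tau_{2n}$ with $\tilde a>a$.

Some of these zeros can be given in closed form.

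**Proposition III.1 (Simultaneous Bautin Points).** *Consider (1) with $\tilde a=2a$, and define $a_B>0$ by*
$$a_B^2=\frac{\sqrt{1-w^2}\,(3+2w^2)^2}{18(1+w^2)(3+4w^2)} .$$
*For every $n\ge0$, the coefficient $L$ at $\tau_{2n}$ has a simple zero at $a=a_B$. There the point is nonresonant, and*
$$\tau(R)=\tau_{2n}+\kappa_nR^2+O(R^3)\qquad\text{with }\kappa_n>0 .$$
*For each $n$ and all sufficiently small $a-a_B>0$, the branch has a fold, and two small limit cycles coexist for delays just below $\tau_{2n}$.*

*Proof.* See the Appendix. ∎

### B. Global Existence of Periodic Orbits

The next result needs no assumption on $L$ or on resonances.

**Theorem III.2 (Periodic Orbits between Hopf Points).** *Consider (2) under (P), with $0<a<\tilde a$. Let $n\ge1$, and let $\tau$ be a regular delay that lies in exactly one of the intervals $I_n$ and $I_n^s$. Then there is a periodic orbit with a period $T$ such that*
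$$\frac\tau{n+1}<T<\frac\tau n .$$

*Proof.* See the Appendix. ∎

For (1) we have $\ell=1$. Let $\mathcal N(\tau)\le\infty$ be the number of periodic orbits with minimal period less than $\tau$. Let $n_u(\tau)$ be the number of eigenvalues of $y_e$ with positive real part.

**Corollary III.2 (Number of Coexisting Orbits).** *Consider (1) with $0<a<\tilde a$, and put $M=\lfloor7\Omega/(4\omega_2)\rfloor\geq 1$. For regular $\tau$,*
$$\begin{aligned}M\,\mathcal N(\tau)&\ge\#\{n\ge1:\tau\in I_n\setminus I_n^s\}\\&=\frac{\sigma-\sqrt{\max\{\sigma^2-4c,0\}}}{2\pi}\,\tau+O(1).\end{aligned} \tag{12}$$
*If $7\Omega<8\omega_2$, then $\mathcal N(\tau)\ge n_u(\tau)/2$ for all regular $\tau>\tau_{20}$.*

*Proof.* Suppose that the orbit obtained for the index $n$ has minimal period $T/m$. By Lemma II.2 (ii) and $\vartheta>\pi/2$,
$$mn<\frac{m\tau}T\le\frac{\Omega\tau}{2\pi}<\frac{\Omega\tau_{2n}}{2\pi}<\frac\Omega{\omega_2}\Big(n+\frac34\Big).$$
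Hence $m\le M$. The orbit and $m$ determine $n$, so one orbit serves at most $M$ indices. This proves the inequality.

The delay $\tau$ lies in $(\omega_1-\omega_2)\tau/(2\pi)+O(1)$ of the intervals $I_n$. If $\sigma^2>4c$, it lies in $(\omega_3-\omega_4)\tau/(2\pi)+O(1)$ of the intervals $I_n^s$. In that case $\omega_3<\omega_1$ and $\omega_1\omega_2=\omega_3\omega_4=c$, so $I_n^s\subset I_n$. This proves the equality.

If $7\Omega<8\omega_2$, then $M=1$. Moreover $\omega_1\le\Omega$ gives $\sigma<\omega_2/7<\sqrt c$, so all $I_n^s$ are empty. Finally, $y_e$ is stable at $\tau=0$, and Lemma II.1 yields $n_u(\tau)=2\,\#\{n\ge0:\tau\in I_n\}$. ∎

The slope in (12) is positive for all parameters. For (3) we have $\Omega<1.04$ and $\omega_2>0.96$. At regular delays $\tau>\tau_{20}$, that system therefore has at least as many periodic orbits as unstable eigenvalue pairs.

**Proposition III.2 (Sharpness of the Intervals).** *Fix $a>0$, $w\in(0,1)$ and $\bar\tau>0$. There is $\delta>0$ such that (1) has the following property for $a<\tilde a<a+\delta$ and $\tau\le\bar\tau$. If $\tau\in I_n$ for some $n\ge1$, then $\mathcal N(\tau)=1$. Otherwise $\mathcal N(\tau)=0$.*

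*Proof.* As $\tilde a\downarrow a$, the interval $I_n$ shrinks to $\tau_n^*=(2n+1)\pi/\sqrt c$. Only finitely many $n\geq 1$ are relevant.

*Orbits near the equilibrium.* Apply Lemma III.1 at $(\tau,\tilde a)=(\tau_n^*,a)$. There $L<0$ by Theorem III.1 (iii). Hence $F_R=N_1$ and $F_\omega=i\chi'/c$ are linearly independent over $\mathbb R$, and $F=0$ determines $R$ and $\omega$ as smooth functions of $(\tau,\tilde a)$.

For $\tilde a>a$, the function $R$ vanishes exactly at $\tau_{1n}$ and $\tau_{2n}$. By (6) and (9), it increases in $\tau$ at the first zero and decreases at the second. A fixed neighborhood thus contains exactly one orbit of period near $2\pi/\sqrt c$ if $\tau\in I_n$, and none otherwise. This period is less than $\tau$.

*No other orbits.* Suppose that there are other orbits $y_l$, with $\tilde a_l\downarrow a$ and minimal periods $T_l<\tau_l\le\bar\tau$. By Lemma II.2, a subsequence converges to a $T$-periodic solution $y$ for $\tilde a=a$, where $0<T\le\tau$.

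Identity (7) now gives $\dot y(t-\tau)=-\dot y(t)$. Hence $\ddot y+\sin y=w$, and $y(t)+y(t-\tau)$ equals a constant $2y_*$. Adding the equations at $t$ and $t-\tau$ yields
$$\sin y_*\cos(y(t)-y_*)=w\ne0 .$$
So $y$ is an equilibrium.

By the implicit function theorem, its linearization has a nonzero $T$-periodic solution. Since $y_s$ has no imaginary eigenvalues for $\tilde a=a$, we get $y=y_e$, $\tau=\tau_n^*$ and $T=2\pi m/\sqrt c$ for some $m\geq1$.

Apply the reduction of Lemma III.1 with the $m$th harmonic in place of the first. It shows that $y_l$ is determined by its $m$th Fourier coefficient, its period and the parameters. Thus $y_l$ is invariant under the shift by $T_l/m$, and minimality gives $m=1$. Also $T\le\tau$ gives $n\ge1$. So $y_l$ is one of the orbits already found, a contradiction. ∎

**Remark III.2 (The First Branch).** For $n=0$, the period along the branch has no a priori upper bound, and Theorem III.2 makes no claim. The numerical continuation in [1] for (3) ends this branch in a homoclinic orbit at $\tau\approx3.29$, before $\tau_{20}\approx4.44$.

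## IV. Conclusions

In the swing equation with $0<w<1$ and prevalent delayed damping, the destabilizing Hopf bifurcations are always supercritical. The others are subcritical if $\tilde a\ge a/k_*\approx2.223\,a$, and this bound cannot be lowered. They become supercritical as $\tilde a$ approaches $a$. Whatever their type, the number of periodic orbits grows at least linearly along the regular delays.

We make no claim about the stability or isolation of the orbits in Theorem III.2. The order of degeneracy at zeros of $L$ other than those of Proposition III.1 also remains open.

## V. Appendix

### Proof of Lemma III.1

Write $y(t)=y_e+x(\omega t)$ with $x(\varphi)=\sum_mx_me^{im\varphi}$. Equation (2) becomes
$$D_mx_m+[q_2x^2+q_3x^3+\cdots]_m=0,\qquad m\in\mathbb Z, \tag{13}$$
where $[\cdot]_m$ denotes the $m$th Fourier coefficient. For $m\ne\pm1$, $|D_m|$ is bounded below by a positive multiple of $1+m^2$, locally uniformly in the parameters. The implicit function theorem in the Sobolev space $H^1$ therefore solves these equations uniquely for the $x_m$, $m\ne\pm1$, in terms of $x_1$ and the parameters. The usual bootstrap in higher Sobolev spaces gives smooth dependence.

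A time shift makes $x_1=r$ real. The shift by $\pi$ shows that the remaining equation is odd in $r$. It therefore has the form $rF(r^2,\ldots)=0$ with $F$ smooth, and we put $R=r^2$.

Since $D_0=1$, we find $x_0=-2q_2r^2+O(r^4)$ and $x_2=-q_2r^2/D_2+O(r^4)$. The equation for $m=1$ reads
$$D_1r+2q_2(x_0+x_2)r+3q_3r^3+O(r^5)=0,$$
which gives $N_1$.

At the Hopf point, $F_\omega=i\chi'/c$ and $F_\tau=-\lambda'\chi'/c$. For $a<\tilde a$ these are linearly independent over $\mathbb R$ by (6), so the zeros form a curve. Differentiation gives
$$i\omega'(0)-\lambda'\tau'(0)+c\,\omega_jN_1/\beta=0 .$$
The real part is (9). If $N_1=0$, then $\omega'(0)=\tau'(0)=0$, and the terms of order $R^2$ give (10) in the same way. ∎

### Proof of Theorem III.1

By (4), $e^{-i\theta}=-(k+is_j)$ and $\omega_j^2=c+\tilde a\omega_js_j$. Inserting these relations into $\chi(2i\omega_j)$ and (5) gives
$$D_2=-3-2s_j\rho+i(2k-1)\rho,\qquad \beta=\frac{c\,\theta}{2(1+k)}(-s_j\rho+iG),$$
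where
$$G=k\rho+\frac{4(1+k)+s_j\rho}\theta .$$
Since $4(1+k)+s_j\rho=2(1+k)(1+\omega_j^2/c)$, we have
$$G>k\rho>0. \tag{14}$$

The number $D_2$ vanishes exactly if $j=2$, $k=\frac12$ and $s\rho=\frac32$. This is equivalent to $j=2$, $\tilde a=2a$ and $a^2=c/6$.

Otherwise $N_1=-2q_2^2(\mu+1/D_2)$, so $L$ has the sign of
$$\operatorname{Re}\big[(\mu|D_2|^2+D_2)(-s_j\rho+iG)\big]=\rho\big[-s_jE+(1-2k)G\big],$$
where
$$E=\mu|D_2|^2+\operatorname{Re}D_2=9\mu-3+(12\mu-2)s_j\rho+\mu(5-4k)\rho^2 .$$
This proves (11).

**(i)** Let $j=1$ and $\mu\ge\mu_*$. Then $9\mu-3\ge8/\pi$ and $12\mu-2>5$, so
$$sE>\frac{8s}\pi+5s^2\rho .$$
If $k\ge\frac12$, then $\Lambda<0$ by (14).

If $k<\frac12$, then $s^2>\frac34$ and $(1-2k)(1+k)\le1-k^2\le s$. With $\theta>\pi/2$ we obtain
$$(1-2k)G=(1-2k)\Big(k+\frac s\theta\Big)\rho+\frac{4(1-2k)(1+k)}\theta<2\rho+\frac{8s}\pi<sE .$$
Again $\Lambda<0$.

Conversely, take $n=0$ and let $\tilde a\to0$ and $k\to0$. Then $\rho\to0$, $s\to1$ and $\theta\to\pi/2$. Hence $\Lambda\to3-9\mu+8/\pi$, which is positive if $\mu<\mu_*$.

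**(ii)** Let $j=2$, $k<\frac12$ and $\mu\ge2$. The quantity $E$ increases with $\mu$. Together with (14), this gives
$$\Lambda>\Lambda_0(\rho):=2s(5-4k)\rho^2-(22-k-20k^2)\rho+15s .$$
Moreover $\Lambda\to\Lambda_0$ as $\mu\downarrow2$ and $n\to\infty$, for fixed $k$ and $\rho$. The discriminant of $\Lambda_0$ is
$$(22-k-20k^2)^2-120(1-k^2)(5-4k)=P(k).$$

On $[0,\frac12]$ we have $P''=4800k^2-2640k-558<0$ and $P'(\frac12)=27$. So $P$ increases strictly from $P(0)=-116$ to $P(\frac12)=\frac94$, and $k_*$ is well defined. For $k\le k_*$ it follows that $\Lambda>\Lambda_0\ge0$.

For $k_*<k<\frac12$, the polynomial $\Lambda_0$ is negative at its minimum point $\rho_0$, and
$$0<s\rho_0=\frac{22-k-20k^2}{4(5-4k)}<2 .$$
Fix $k$ and $c$, and let $\tilde a$ run through $(0,\infty)$. Then $s\rho=2(1+k)(1-\omega_2^2/c)$ runs through $(0,2+2k)$. So $\rho=\rho_0$ can be realized for every $w$. Taking $w$ close to $1$ and $n$ large gives $\Lambda<0$.

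**(iii)** For $k>\frac12$, (14) gives $\Lambda<s|E|-(2k-1)k\rho$. This bound is independent of $n$. For both $j$, it is continuous in $\tilde a\geq a$ and equals $-4a/\sqrt c$ at $\tilde a=a$. ∎

### Proof of Proposition III.1

**Location of the zero.** Put $\xi=1-\omega_2^2/c$. For $k=\frac12$ we have
$$\theta=\frac{4\pi}3+2\pi n,\qquad 3a^2=\frac{c\,\xi^2}{1-\xi},\qquad D_2=6\xi-3,\qquad \Lambda=sD_2(\mu D_2+1).$$
Here $d\xi/da>0$, and $a=a_B$ corresponds to $\xi=(3-1/\mu)/6\in(\frac5{12},\frac12)$.

At this value $D_2=-1/\mu$ and $N_1=0$. The function $\Lambda$ has a simple zero there and is negative for slightly larger $a$. Since $\omega_1/\omega_2=1/(1-\xi)\in(1,2)$, the point is nonresonant.

**The coefficient $N_2$.** For (1),
$$q_2=-\frac w{2c},\qquad q_3=-\frac16,\qquad q_4=-\frac{q_2}{12},\qquad q_5=\frac1{120}.$$
Put $\eta=q_2^2$, so that $\mu\eta=2\eta+\frac14$, and put $b=4\eta+\frac13$. At the Hopf point, write
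$$x_0=A_0r^2+B_0r^4+\cdots,\quad x_2=A_2r^2+B_2r^4+\cdots,\quad x_3=A_3r^3+\cdots .$$
Comparing coefficients in (13) gives
$$A_0=-2q_2,\qquad A_2=\mu q_2,\qquad A_3=-\frac{2q_2A_2+q_3}{D_3}=-\frac b{D_3}.$$
Since $A_2$ is real, the next orders are
$$\begin{aligned}
B_0&=-q_2(A_0^2+2A_2^2)-6q_3(A_0+A_2)-6q_4\\
&=-q_2\big[(4+2\mu^2)\eta-\mu+\tfrac32\big],\\
B_2&=\mu\big[2q_2(A_0A_2+A_3)+3q_3(A_0+2A_2)+4q_4\big]\\
&=\mu q_2\big[2A_3-4\mu\eta-\mu+\tfrac23\big],\\
N_2&=2q_2(B_0+B_2+A_2A_3)+3q_3(A_3+A_0^2+2A_0A_2+2A_2^2)\\
&\quad+4q_4(3A_0+4A_2)+10q_5\\
&=(6\mu\eta-\tfrac12)A_3-8\eta^2-12\mu^2\eta^2-3\mu^2\eta+4\mu\eta-3\eta+\tfrac1{12}.
\end{aligned}$$
Eliminating $\mu$ yields
$$N_2=-K-\frac{3b^2}{D_3},\qquad K=56\eta^2+19\eta+\frac83+\frac3{16\eta}>\frac72b^2 .$$

**Its sign.** Since $e^{-3i\theta}=1$, we have $\operatorname{Re}D_3=1-9(1-\xi)<-\frac72$. Hence $|N_2+K|<\frac67b^2<K/4$.

By (5), $\operatorname{Re}\beta=c\,\theta\xi>0$ and
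$$0<\frac{\operatorname{Im}\beta}{\operatorname{Re}\beta}=\frac1{\sqrt3}+\frac{2-\xi}{\theta\xi}<\frac1{\sqrt3}+\frac{57}{20\pi}<\frac32 .$$
Thus $|\beta|<2\operatorname{Re}\beta$, and
$$\operatorname{Re}(N_2\bar\beta)<-K\operatorname{Re}\beta+\tfrac14K|\beta|<0 .$$
As $\operatorname{Re}\lambda'<0$, formula (10) gives $\kappa_n=\tau''(0)/2>0$.

For $a$ slightly larger than $a_B$, (9) gives $\tau'(0)<0$, while $\tau''$ stays positive. So $\tau(R)$ has a nondegenerate minimum at a small $R>0$, which is the fold. ∎

### Proof of Theorem III.2

We first recall the global Hopf theorem of Wu [11, Theorems 3.2 and 3.3], which builds on [12]. Consider
$$\dot z(t)=f(z(t),z(t-1),\alpha),\qquad z(t)\in\mathbb R^N,\quad\alpha\in\mathbb R,$$
with $f$ smooth.

A *center* is a triple $(\hat z,\alpha,p)$, $p>0$, such that $\hat z$ is an equilibrium with an eigenvalue $2\pi im/p$ for some integer $m\ge1$. Its *first crossing number* $\gamma$ is the net number of eigenvalues that cross the imaginary axis at $2\pi i/p$ as the parameter passes $\alpha$. It is zero if $2\pi i/p$ is not an eigenvalue.

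Let $\Sigma$ be the closure of the set of triples $(z,\alpha,p)$ in which $z$ is a nonconstant $p$-periodic solution. Solutions are compared in the uniform norm after rescaling the period to one.

**Lemma V.1 (Global Hopf Bifurcation [11]).** *Assume that no equilibrium has the eigenvalue zero and that all centers are isolated. Then the constant elements of $\Sigma$ are centers, and every center with $\gamma\ne0$ belongs to $\Sigma$. Suppose that the connected component of such a center is bounded, with $p$ bounded away from zero. Then it contains finitely many centers, and the sum of their first crossing numbers is even.*

The cited theorem says that a signed sum vanishes. We need only its parity. Trapping a branch between excluded periods is a classical device, see [13, 14].

*Step 1: Embedding the cylinder.* Choose a smooth function $H\colon\mathbb C\to\mathbb R$ that vanishes near $0$ and satisfies $H(e^{iy})=h(y)$. On $\mathbb C\times\mathbb R$, consider
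$$\dot\zeta=(1-|\zeta|^2+iv)\zeta,\qquad \dot v=-av-\tilde av(t-\tau)-H(\zeta). \tag{15}$$
Its equilibria are $(e^{iy_e},0)$, $(e^{iy_s},0)$ and $(0,0)$. The first two have the eigenvalues of $y_e$ and $y_s$, together with $-2$. The third has the characteristic function $(\lambda-1)^2(\lambda+a+\tilde ae^{-\lambda\tau})$.

Zero is never an eigenvalue. Imaginary eigenvalues occur with finitely many frequencies and at a discrete set of delays. After rescaling time by $\tau=e^\alpha$, Lemma V.1 applies with $p=T/\tau$.

The modulus $|\zeta|$ obeys a scalar autonomous equation, so on a periodic solution it is identically $0$ or $1$. This value is constant on each component of $\Sigma$. If it is $1$, the winding number of $\zeta$ over one period is also constant on the component. A component through a center at $y_e$ or $y_s$ therefore consists of solutions $(e^{iy},\dot y)$, where $y$ is a $T$-periodic solution of (2).

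*Step 2: Trapping the period.* On such a component, $\tau/T$ is never an integer. For nonconstant solutions this is Lemma II.2 (i). At a center it follows from $\cos(2\pi m\tau/T)=-k$. Hence the condition
$$n<\tau/T<n+1 \tag{16}$$
holds on the whole component if it holds at one point.

By Lemma II.1, the centers at $y_e$ or $y_s$ that satisfy (16) and have $\gamma\neq0$ are exactly those with $(\tau,T)=(\tau_{jn},2\pi/\omega_j)$. Here $j\in\{1,2\}$, and also $j\in\{3,4\}$ if $\sigma^2>4d$. Call these centers *marked*. Each has $\gamma=\pm1$.

*Step 3: Parity.* Let $\tau^\circ$ be the delay in the theorem. It is regular and lies in exactly one of $I_n$ and $I_n^s$. So the number of marked centers with $\tau<\tau^\circ$ is odd.

Suppose that none of their components meets the level $\tau=\tau^\circ$. By connectedness and (16), $\tau<\tau^\circ$ and $T<\tau^\circ/n$ hold on each of them. By Lemma II.2 (ii), nonconstant solutions satisfy $\tau>nT\ge2\pi/\Omega$, and the delays of the centers are bounded away from zero as well. Lemma II.2 (iii) bounds $v$. Finally, $|\zeta|=1$ and $1/(n+1)<p<1/n$.

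Each of these components is thus bounded. By Lemma V.1, each contains an even number of marked centers, all with $\tau<\tau^\circ$. This contradicts the odd total.

Hence one of the components contains a point with $\tau=\tau^\circ$. Since $\tau^\circ$ is regular, this point is not a center. It is a periodic orbit of (2) that satisfies (16). ∎

## References

1. T. H. Scholl, L. Gröll, V. Hagenmeyer, Time delay in the swing equation: A variety of bifurcations, *Chaos* 29, 123118 (2019); arXiv:1908.07996.
2. B. Schäfer, M. Matthiae, M. Timme, D. Witthaut, Decentral smart grid control, *New J. Phys.* 17, 015002 (2015).
3. K. L. Cooke, Z. Grossman, Discrete delay, distributed delay and stability switches, *J. Math. Anal. Appl.* 86, 592–627 (1982).
4. S. A. Campbell, J. Bélair, T. Ohira, J. Milton, Limit cycles, tori, and complex dynamics in a second-order differential equation with delayed negative feedback, *J. Dynam. Differential Equations* 7, 213–236 (1995).
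5. S. A. Campbell, J. Bélair, Resonant codimension two bifurcation in the harmonic oscillator with delayed forcing, *Canad. Appl. Math. Quart.* 7, no. 3 (1999).
6. P. C. Böttcher et al., Local versus global stability in dynamical systems with consecutive Hopf-bifurcations, arXiv:2302.08566.
7. S. Yanchuk, P. Perlikowski, Delay and periodicity, *Phys. Rev. E* 79, 046221 (2009); arXiv:0902.3748.
8. B. Fiedler, A. López Nieto, R. H. Rand, S. M. Sah, I. Schneider, B. de Wolff, Coexistence of infinitely many large, stable, rapidly oscillating periodic solutions in time-delayed Duffing oscillators, arXiv:1906.06602.
9. H. W. Stech, Hopf bifurcation calculations for functional differential equations, *J. Math. Anal. Appl.* 109, 472–491 (1985).
10. M. Golubitsky, W. F. Langford, Classification and unfoldings of degenerate Hopf bifurcations, *J. Differential Equations* 41, 375–415 (1981).
11. J. Wu, Symmetric functional differential equations and neural networks with memory, *Trans. Amer. Math. Soc.* 350, 4799–4838 (1998).
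12. L. H. Erbe, K. Gęba, W. Krawcewicz, J. Wu, $S^1$-degree and global Hopf bifurcation theory of functional differential equations, *J. Differential Equations* 98, 277–298 (1992).
13. S.-N. Chow, J. Mallet-Paret, The Fuller index and global Hopf bifurcation, *J. Differential Equations* 29, 66–85 (1978).
14. J. Wei, M. Y. Li, Global existence of periodic solutions in a tri-neuron network model with delays, *Physica D* 198, 106–119 (2004).
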